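# Tight Regret Rates for Bayesian Optimization over Permutation Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many design tasks call for ordering $d$ objects when each candidate order is costly to evaluate. For a Gaussian process (GP) prior with the Kendall kernel, Deshwal, Belakaria, Doppa and Kim proved that their Thompson sampling algorithm BOPS-T has Bayesian regret $\mathcal O^*(d^{3/2}\sqrt T)$ after $T$ evaluations, where $\mathcal O^*$ hides logarithmic factors. We improve this rate throughout the range $T\gg d^2$ in which it is nontrivial. First, we show that BOPS-T has regret $\mathcal O^*(d^3)$ for every $T$. Second, we give an algorithm, BOPS-L, that **L**ocalizes each object to a shrinking window of positions. Together the two algorithms achieve regret $\mathcal O^*(\min\{d^{11/6}T^{1/3},d^3\})$. Both results hold on the full symmetric group and on every subset of it. In the worst case over subsets, we prove lower bounds that match up to logarithms at every budget, both for BOPS-T and for the best possible policy.

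## 1 Introduction

Placing circuit blocks and scheduling jobs are searches over permutations in which each evaluation may need a long simulation. Bayesian optimization (BO) handles such problems by maintaining a posterior over the objective. Deshwal et al. (2022) combined a Kendall-kernel GP with Thompson sampling and bounded the Bayesian regret by $\mathcal O^*(d^{3/2}\sqrt T)$.

That bound charges for all $\binom d2$ pairs of objects throughout the run. As the posterior sharpens, however, the order of most pairs stops being in doubt. The main challenge is to measure how fast this happens, and how much it can be accelerated by accepting a slightly suboptimal answer. The table gives the resulting rates, up to logarithms, in the worst case over feasible sets of permutations.

| | $T\le d^2$ | $d^2\le T\le d^3$ | $d^3\le T\le d^{7/2}$ | $T\ge d^{7/2}$ |
|---|---|---|---|---|
| Earlier or trivial bound | $\sqrt d\,T$ | $d^{3/2}\sqrt T$ | $d^{3/2}\sqrt T$ | $d^{3/2}\sqrt T$ |
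| BOPS-T (tight) | $\sqrt d\,T$ | $d^{3/2}\sqrt T$ | $d^3$ | $d^3$ |
| Best policy (tight) | $\sqrt d\,T$ | $d^{11/6}T^{1/3}$ | $d^{11/6}T^{1/3}$ | $d^3$ |

**Contributions.**

- We bound the regret of the unmodified BOPS-T algorithm by $\mathcal O^*(d^3)$, with no gap assumption (Theorem 1).
- We introduce BOPS-L, which has regret $\mathcal O^*(d^{11/6}T^{1/3})$ for $d^2\le T\le d^{7/2}$ (Theorem 2). This gains a factor $(T/d^2)^{1/6}$ over the earlier bound.
- We construct feasible sets on which the last two rows of the table cannot be improved (Theorem 3). In particular, Thompson sampling is polynomially suboptimal in the worst case at intermediate budgets.

The upper bounds include the setting of Deshwal et al., where every permutation is feasible. The lower bounds use constrained sets, and we do not claim them for the unconstrained problem.

## 2 Problem Formulation

Let $d\ge2$ and let $\mathcal X\subseteq\mathcal S_d$ be a known nonempty feasible set. We read $\pi(i)$ as the position of object $i$. Put $D=\binom d2$, and define $a(\pi)\in\{\pm1\}^D$ by $a_{ij}(\pi)=\operatorname{sign}(\pi(i)-\pi(j))$ for $i<j$. The Kendall kernel is $\langle a(\pi),a(\pi')\rangle/D$ (Jiao and Vert 2015).

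The objective $f$ is a centered GP with this kernel, and $\pi^*$ is its almost surely unique minimizer on $\mathcal X$. In round $t$, a policy picks $\pi_t\in\mathcal X$ and observes $f(\pi_t)$ plus independent $N(0,\sigma^2)$ noise. Its Bayesian regret is
$$\mathcal{BR}=\sum_{t=1}^T\mathbb E[f(\pi_t)-f(\pi^*)].$$
The noise level $\sigma>0$ is fixed, and constants $c,C>0$ depend at most on $\sigma$. We put $L=\ln(2dT)$, and $\mathcal O^*$ hides a fixed power of $L$.

It is convenient to maximize the rescaled function
$$F(\pi)=-\sqrt Df(\pi)=\langle w,a(\pi)\rangle,\qquad w\sim N(0,I_D).$$
Its noise variance is $s^2=\sigma^2D$, and its regret is $\sqrt D\,\mathcal{BR}$. Let $\operatorname{sd}_t(\pi)$ be the posterior standard deviation of $F(\pi)$ before round $t$. Let $b_i\in\mathbb R^D$ have entry $+1$ at pairs $(i,j)$, entry $-1$ at pairs $(j,i)$, and zeros elsewhere. Then
$$\langle b_i,a(\pi)\rangle=2\pi(i)-d-1,\qquad\|b_i\|^2=d-1,\qquad\|b_i-b_j\|^2=2d\quad(i\ne j).\tag{2.1}$$

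We use two standard Gaussian facts (Boucheron, Lugosi and Massart 2013).

**(G1)** If $H$ is an $x$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\beta(H-\mathbb EH)}\le e^{\beta^2x^2/2}$ for all real $\beta$. Hence $\mathbb P(|H-\mathbb EH|>x\sqrt{2\lambda})\le2e^{-\lambda}$. This applies to a maximum of jointly Gaussian variables with variances at most $x^2$.

**(G2)** The expected maximum of $N$ centered jointly Gaussian variables is at most $\sqrt{2U\ln N}$ if their variances are at most $U$. It is at least $c_0\sqrt{V\ln N}$ if all pairwise differences have variance at least $V$, where $c_0\in(0,1]$ is absolute (Sudakov's inequality).

In particular, $W:=\mathbb E\max_{\mathcal X}F\le d^{3/2}\sqrt{\ln d}$. So every policy has $\mathcal{BR}\le2TW/\sqrt D=\mathcal O^*(\sqrt d\,T)$.

## 3 Related Work

**Square-root regret bounds.** The theorem of Deshwal et al. (2022) specializes the analyses of Russo and Van Roy (2014) and Srinivas et al. (2010). Oh et al. (2021) study batch BO on permutations with a different kernel. Takeno and Iwazaki (2026) give tail and lenient-regret bounds for GP Thompson sampling. Zhu, Duchi and Van Roy (2026) separate the effect of the prior from the $\sqrt T$ term in linear-Gaussian bandits. These results do not lower the exponents in $d^{3/2}\sqrt T$.

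**Logarithmic Bayesian regret.** Polylogarithmic growth in $T$ is a known phenomenon, going back to Lai (1987). Hamidi and Bayati (2020) prove it for Thompson sampling with random action sets under a margin condition. The closest result is the linear BayesUCB bound of Atsidakou et al. (2023). Up to logarithms, it equals $D\ln|\mathcal X|$ times an expected inverse gap. With the usual isolation estimate (Mulmuley, Vazirani and Vazirani 1987; Beier and Vöcking 2006), it gives about $d^6$ here. Our Proposition 2 is a sharper isolation estimate for permutations. We use it to bound a dimension rather than the smallest gap.

**Elimination, satisficing and random energy models.** BOPS-L builds on phased elimination (Lattimore and Szepesvári 2020, Chapter 22). The benefit of settling for a near-optimal action was emphasized by Russo and Van Roy (2018). Our localization step adapts two devices from spin glass theory: exponential tilting, and small random perturbations that force concentration (see Panchenko 2013). The hard instances are modeled on the two-level random energy model of Derrida (1985). Their analysis uses Gaussian resampling, as in Chatterjee (2014).

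## 4 BO Algorithms for the Kendall Prior

Both algorithms use the exact GP posterior. As in the theorem of Deshwal et al., we count evaluations and assume that the inner computations are exact. We make no claim about running time.

### 4.1 BOPS-T Algorithm

In round $t$, BOPS-T draws $\tilde w_t$ from the posterior of $w$ and evaluates the maximizer of $\langle\tilde w_t,a(\pi)\rangle$ over $\mathcal X$.

### 4.2 BOPS-L Algorithm

Assume $d^2\le T\le d^{7/2}$, and set
$$\epsilon=(d^2/T)^{1/3}\in[d^{-1/2},1],\quad J=\lceil\log_2(dT)\rceil,\quad x_j=2^{-j}\sqrt D,\quad k_j=x_j/\epsilon,\quad\alpha=4\sqrt{dL}.$$

**Surrogate model.** BOPS-L keeps an active set $\mathcal X_j$ and a random *tilt* $z_j\in\mathbb R^d$. It works with the tilted objective
$$F_z(\pi)=F(\pi)+\sum_iz(i)\,\pi(i).$$

**Algorithm 1 (BOPS-L).** Start with $\mathcal X_0=\mathcal X$ and $z_0=0$. For $j=1,\dots,J$:

1. *Sample.* While some $\pi\in\mathcal X_{j-1}$ has posterior standard deviation above $x_j$, evaluate such a $\pi$.
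2. *Localize.* If $k_j>d$, put $z_j=z_{j-1}$ and $\mathcal Y_j=\mathcal X_{j-1}$. Otherwise compute $z_j$ and $\mathcal Y_j$ as below.
3. *Eliminate.* Let $\mathcal X_j$ consist of those $\pi\in\mathcal Y_j$ at which the posterior mean of $F_{z_j}$ is within $2\alpha x_j$ of its maximum over $\mathcal Y_j$.

Stop after $T$ evaluations. Spend any budget left after phase $J$ on an element of $\mathcal X_J$.

**Localization step.** Put $\beta=d^{3/2}/k_j^2$, $\zeta=k_j/d^{3/2}$ and $N=\lceil\epsilon^2/\zeta^2\rceil$. Write $\mathbb E_j$ for the posterior expectation after step 1, and define
$$\Psi(z)=\beta^{-1}\ln\mathbb E_j\exp\Big(\beta\max_{\mathcal X_{j-1}}F_z\Big).$$
Run a random walk $z^{(0)}=z_{j-1},z^{(1)},\dots,z^{(N)}$. Each step adds $\pm\zeta$, with a fair sign, to a uniformly chosen coordinate. Let $z_j=z^{(m)}$ for an independent uniform $m\in\{0,\dots,N-1\}$. With $\mathbf 1_i$ denoting a coordinate vector, let $\mathcal Y_j$ consist of those $\pi\in\mathcal X_{j-1}$ that satisfy
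$$\pm\zeta\pi(i)\le\Psi(z_j\pm\zeta\mathbf 1_i)-\Psi(z_j)+\beta^{-1}\ln(4d)\quad\text{for all $i$ and both signs.}\tag{4.1}$$
Thus each object is confined to a window of positions. Section 6 shows that $\mathcal Y_j$ is nonempty.

## 5 Theoretical Analysis for BOPS-T

**Theorem 1.** *For every $\mathcal X\subseteq\mathcal S_d$ and every $T$, BOPS-T satisfies*
$$\mathcal{BR}\le Cd^3(\ln d)^{3/2}L^3.$$

**Proof.** We show that evaluations with small posterior variance lie in a subspace of small dimension. The first ingredient is the standard elliptical potential count (see Gales, Sethuraman and Jun 2022).

**Proposition 1.** *Let $0<x\le\sqrt D$. For any sequence of evaluations and any subspace of dimension $m$, at most $CLmd^2/x^2$ rounds $t\le T$ have both $a(\pi_t)$ in the subspace and $\operatorname{sd}_t(\pi_t)>x$.*

*Proof.* Suppose there are $n$ such rounds. Forgetting the other rounds only increases posterior variances. The matrix determinant lemma, applied to these $n$ rounds, gives
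$$(1+x^2/s^2)^n\le\det\Big(I+s^{-2}\sum a(\pi_t)a(\pi_t)^\top\Big)\le(1+T/\sigma^2)^m.$$
Finally, $\ln(1+x^2/s^2)\ge cx^2/d^2$. ∎

This statement is deterministic, so the subspace may depend on $w$.

For a pair of objects $e$, define
$$\Delta_e=F(\pi^*)-\max\{F(\pi):\pi\in\mathcal X,\ a_e(\pi)\ne a_e(\pi^*)\},$$
with $\Delta_e=\infty$ if the set is empty. Let $K(x)=\#\{e:\Delta_e\le x\}$ be the number of nearly tied pairs.

**Proposition 2.** *For every $x>0$, $\ \mathbb EK(x)\le Cx(d\ln d)^{3/2}$.*

*Proof.* Fix an ordered pair $(i,j)$ that occurs in both orders in $\mathcal X$. By (2.1), the unit vector $v=(b_i-b_j)/\sqrt{2d}$ satisfies $\langle v,a(\pi)\rangle=\sqrt{2/d}\,(\pi(i)-\pi(j))$. Write $w=w^\perp+uv$ and condition on $w^\perp$. Then $u$ has the standard normal density $\varphi$.

Let $F^+(u)$ and $F^-(u)$ be the maxima of $F$ over the feasible $\pi$ with $\pi(i)>\pi(j)$ and with $\pi(i)<\pi(j)$. Both are convex and piecewise linear. The first is strictly increasing and the second strictly decreasing, so they cross at a single point $u_0$. Write the right slope of $F^+$ at $u_0$ as $\sqrt{2/d}\,\ell$, where $\ell\ge1$.

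The event $\{\pi^*(i)>\pi^*(j),\ \Delta_{ij}\le x\}$ is an interval $u\in(u_0,u_0+y]$ on which $F^+$ rises by at most $x$. Hence $y\le x\sqrt d/\ell$. Put $\tau=\sqrt{2\ln d}\ge1$. The part of the interval with $|u|>\tau$ has probability at most $y\varphi(\tau)\le x/\sqrt d$. For the remaining part, we use that $\varphi(u)\le e^4\varphi(u')$ whenever $|u|\le\tau$ and $|u-u'|\le2/\tau$.

- If $y\le2/\tau$, this part has probability at most $e^4y\varphi(u_0)$.
- If $y>2/\tau$, shift the last piece of length $1/\tau$ to the left by $1/\tau$. This bounds the probability by $(1+e^4)\,\mathbb P(u_0<u\le u_0+y-1/\tau)$. On that range, convexity bounds the slope of $F^+$ by $x\tau$, so $0<\pi^*(i)-\pi^*(j)\le x\tau\sqrt d$.

In any permutation, at most $x\tau d^{3/2}$ ordered pairs satisfy the last inequality. Summing over $(i,j)$ gives
$$\mathbb EK(x)\le Cx\sqrt d\,\Big(d\tau+\sum_{(i,j)}\mathbb E\frac{\varphi(u_0)}\ell\Big).\tag{5.1}$$

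For $\pi\ne\pi'$, let $\gamma_{\pi\pi'}$ be the $(D-1)$-dimensional integral of the density of $w$ over the set where both are optimal. Abbreviate $a=a(\pi)$ and $a'=a(\pi')$. Triple ties have codimension at least two, because three distinct sign vectors are never collinear. The divergence theorem on the cone where $\pi$ is optimal gives
$$\mathbb E[w\,1\{\pi^*=\pi\}]=\sum_{\pi'\ne\pi}\gamma_{\pi\pi'}\frac{a-a'}{\|a-a'\|}.$$
Take the inner product with $a$ and sum over $\pi$. As a sum over ordered pairs, this yields
$$\sum_{(\pi,\pi')}\gamma_{\pi\pi'}\|a-a'\|=2W.\tag{5.2}$$

The graph of $u_0$ over $v^\perp$ consists of the ties with $\pi(i)>\pi(j)$ and $\pi'(i)<\pi'(j)$. Projecting them onto $v^\perp$ gives
$$\mathbb E\frac{\varphi(u_0)}\ell=\sum_{\text{such }(\pi,\pi')}\gamma_{\pi\pi'}\,\frac{\langle v,a-a'\rangle}{\|a-a'\|}\,\frac1{\pi(i)-\pi(j)}.$$
With $\delta_i=|\pi(i)-\pi'(i)|$, we have $\langle v,a-a'\rangle\le\sqrt{2/d}\,(\delta_i+\delta_j)$. Diaconis and Graham (1977) proved that $\sum_i\delta_i$ is at most twice the number of discordant pairs, which means $\sum_i\delta_i\le\|a-a'\|^2/2$. Therefore
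$$\sum_{i<j}\frac{\delta_i+\delta_j}{|\pi(i)-\pi(j)|}\le2(1+\ln d)\sum_i\delta_i\le(1+\ln d)\|a-a'\|^2.$$
By (5.2), the sum in (5.1) is at most $CW\ln d/\sqrt d\le Cd(\ln d)^{3/2}$. ∎

We return to the theorem. Given the history, $w$ and $\tilde w_t$ are independent and identically distributed. Define
$$Z_t=\langle w,a(\pi^*)-a(\pi_t)\rangle+\langle\tilde w_t,a(\pi_t)-a(\pi^*)\rangle.$$
Both terms are nonnegative, and exchanging $w$ with $\tilde w_t$ exchanges them. Hence
$$\mathbb E[F(\pi^*)-F(\pi_t)]=\tfrac12\mathbb EZ_t\le\mathbb E\big[Z_t\,1\{\operatorname{sd}_t(\pi^*)\le\operatorname{sd}_t(\pi_t)\}\big].\tag{5.3}$$

We always have $D/(1+T/\sigma^2)\le\operatorname{sd}_t(\pi)^2\le D$. So at most $CL$ dyadic intervals $(x/2,x]$ with $x\le\sqrt D$ cover all the standard deviations. For each $t$, each such $x$ and each pair $e$, define
$$H(y)=\max_{\operatorname{sd}_t(\pi)\le x,\ a_e(\pi)=1}\langle y,a(\pi)\rangle-\max_{\operatorname{sd}_t(\pi)\le x,\ a_e(\pi)=-1}\langle y,a(\pi)\rangle,$$
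provided both subsets of $\mathcal X$ are nonempty. Apply (G1) to the posterior and take a union bound. With probability at least $1-(dT)^{-4}$, for all $t,x,e,\pi$,
$$|H(w)-H(\tilde w_t)|\le Cx\sqrt L,\qquad|\langle w-\tilde w_t,a(\pi)\rangle|\le C\sqrt{dL}\operatorname{sd}_t(\pi).\tag{5.4}$$
Since $\mathbb EZ_t^2\le8D^2$, the failure event contributes at most $2$ to the sum of (5.3) over $t$.

Assume (5.4), and consider a round with $\pi_t\ne\pi^*$ and $\operatorname{sd}_t(\pi^*)\le\operatorname{sd}_t(\pi_t)\in(x/2,x]$. Then $Z_t\le Cx\sqrt{dL}$. If $\pi_t$ and $\pi^*$ disagree on $e$, then $H(w)$ and $H(\tilde w_t)$ have opposite signs, so
$$\Delta_e\le|H(w)|\le Cx\sqrt L.$$
Thus $a(\pi_t)$ lies in the span of $a(\pi^*)$ and the coordinate vectors of these nearly tied pairs. There is at least one such pair, so the span has dimension at most $2K(Cx\sqrt L)$. By Propositions 1 and 2, scale $x$ contributes at most
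$$Cx\sqrt{dL}\cdot\frac{Ld^2}{x^2}\,\mathbb EK(Cx\sqrt L)\le Cd^4(\ln d)^{3/2}L^2.$$
Summing over scales and dividing by $\sqrt D$ proves Theorem 1. ∎

The number of rounds at scale $x$ is also at most $\min\{T,CLDd^2/x^2\}$. This recovers the bound $\mathcal O^*(d^{3/2}\sqrt T)$ for every $\mathcal X$.

## 6 Theoretical Analysis for BOPS-L

**Theorem 2.** *For every $\mathcal X\subseteq\mathcal S_d$ and $d^2\le T\le d^{7/2}$, BOPS-L satisfies*
$$\mathcal{BR}\le Cd^{11/6}T^{1/3}L^{7/2}.$$

**Proof.** Put $\omega=\epsilon^2d^{3/2}\ge\sqrt d$. We show that each phase loses $O(\omega)$ in optimal value and reduces the dimension to about $dk_j$.

For the analysis, run all $J$ phases to completion but charge only the first $T$ rounds. Each phase has bounded length, since repeated evaluation of $\pi$ drives its variance to zero. The tilts are independent of $w$. In a phase with $k_j\le d$ we have $\zeta^2\le1/d\le\epsilon^2$, and so
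$$\beta x_j^2=\omega,\qquad\beta^{-1}\le\sqrt d\le\omega,\qquad\beta\zeta=1/k_j,\qquad\epsilon^2\le N\zeta^2\le2\epsilon^2.\tag{6.1}$$

**Step 1: Tilting is cheap.** Fix $z$ and $i$, and let $\chi(y)=\mathbb E\max_{\mathcal X}F_{z+y\mathbf 1_i}$. By (2.1), changing $y$ amounts to shifting $w$ by $yb_i/2$ and adding a term linear in $y$. With $\hat\pi$ the maximizer, Gaussian integration by parts gives
$$\chi''(y)=\tfrac14\mathbb E[\langle w,b_i\rangle\langle b_i,a(\hat\pi)\rangle]\le d^{3/2}/4.$$
A step $\pm\zeta$ with a fair sign therefore raises the expected maximum by at most $\zeta^2d^{3/2}/8$. Let $z$ be either $z_j$ or the endpoint $z^{(N)}$ of the walk in phase $j$. Then (6.1) gives
$$\mathbb E\max_{\mathcal X}F_z\le W+j\omega/4,\qquad\mathbb E\max_{\mathcal X}F_{2z}\le W+j\omega.\tag{6.2}$$

**Step 2: The active set keeps its value.** We prove by induction that
$$W_j:=\mathbb E\max_{\mathcal X_j}F_{z_j}\ge W-4j\omega.\tag{6.3}$$
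The increment $z_j-z_{j-1}$ has mean zero and is independent of $w$ and the past. Jensen's inequality gives $\mathbb E\max_{\mathcal X_{j-1}}F_{z_j}\ge W_{j-1}$.

Suppose phase $j$ localizes. For nonempty $\mathcal Y\subseteq\mathcal X_{j-1}$, define $\Psi_{\mathcal Y}$ like $\Psi$, with the maximum taken over $\mathcal Y$. Jensen's inequality, (G1) and (6.1) give
$$\mathbb E_j\max_{\mathcal Y}F_z\le\Psi_{\mathcal Y}(z)\le\mathbb E_j\max_{\mathcal Y}F_z+\omega/2.\tag{6.4}$$
Let $\hat\pi$ maximize $F_{z_j}$ on $\mathcal X_{j-1}$, and let $Q$ be the posterior reweighted in proportion to $e^{\beta F_{z_j}(\hat\pi)}$. Evaluating the shifted objective at $\hat\pi$ gives
$$\Psi(z_j\pm\zeta\mathbf 1_i)-\Psi(z_j)\ge\beta^{-1}\ln\mathbb E_Q\,e^{\pm\beta\zeta\hat\pi(i)}.$$
By Markov's inequality, $\hat\pi$ violates each of the $2d$ constraints (4.1) with $Q$-probability at most $1/(4d)$. Hence $Q(\hat\pi\in\mathcal Y_j)\ge1/2$. It follows that $\mathcal Y_j$ is nonempty and $\Psi_{\mathcal Y_j}(z_j)\ge\Psi(z_j)-\beta^{-1}\ln2$. By (6.4), localization lowers the expected maximum by at most $2\omega$.

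For elimination, consider the largest error $\max_{\mathcal X_{j-1}}|F-\mathbb E_jF|$. Let $e_j$ equal this error if it exceeds $\alpha x_j$, and zero otherwise. Define $e_0$ likewise from $\mathcal X$ and the prior. Then $\mathbb Ee_j\le d!\,x_je^{-\alpha^2/2}\le1/T$.

If $e_j=0$, the maximizer of $F_{z_j}$ on $\mathcal Y_j$ survives. The maximizer of the posterior mean always survives. So elimination loses at most $2e_j$, whose mean is at most $2\omega$. This proves (6.3). The elimination rule also gives
$$\max_{\mathcal X_j}F_{z_j}-\min_{\mathcal X_j}F_{z_j}\le4\alpha x_j+2e_j,\tag{6.5}$$
which holds for $j=0$ by the definition of $e_0$.

**Step 3: The dimension shrinks.** Let $P_j$ be the number of pairs that occur in both orders in $\mathcal X_j$. We claim that
$$\mathbb EP_j\le CLdk_j.\tag{6.6}$$
This is trivial if $j=0$ or $k_j>d$. Otherwise put $\delta_i(z)=\Psi(z+\zeta\mathbf 1_i)+\Psi(z-\zeta\mathbf 1_i)-2\Psi(z)$. The window of object $i$ has length
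$$\lambda_i=\delta_i(z_j)/\zeta+2k_j\ln(4d).$$
One step of the walk from $z$ increases $\Psi$ by $\sum_i\delta_i(z)/(2d)$ on average. Telescoping, and then using (6.2)–(6.4), we get
$$\mathbb E\sum_i\delta_i(z_j)=\frac{2d}N\,\mathbb E\big[\Psi(z^{(N)})-\Psi(z_{j-1})\big]\le\frac{2d}N\Big(W+\frac{j\omega}4+\frac\omega2-W_{j-1}\Big)\le CLd^{5/2}\zeta^2.$$
Hence $\mathbb E\sum_i\lambda_i\le CLdk_j$.

Fix any $\pi_0\in\mathcal X_j$. If a pair $\{i,l\}$ with $\lambda_l\le\lambda_i$ occurs in both orders, its two windows meet, so $|\pi_0(i)-\pi_0(l)|\le2\lambda_i$. Thus $P_j\le4\sum_i\lambda_i$, which proves (6.6).

**Step 4: Summing the regret.** Define
$$\Gamma_j=\max_{\mathcal X}F+\max_{\mathcal X}F_{2z_j}-2\max_{\mathcal X_j}F_{z_j}.$$
The identity $F=2F_z-F_{2z}$ shows that $\Gamma_j\ge0$, and (6.2) and (6.3) give $\mathbb E\Gamma_j\le9j\omega$. The same identity and (6.5) show that every $\pi\in\mathcal X_j$ satisfies
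$$F(\pi^*)-F(\pi)\le\Gamma_j+4e_j+8\alpha x_j\,1\{P_j\ge1\}.$$
The indicator appears because $\mathcal X_j$ is a single permutation when $P_j=0$.

Over all rounds, the first two terms cost at most $T\sum_j\mathbb E(\Gamma_j+4e_j)\le CL^2T\omega$. For the third term, suppose $P_j\ge1$. The vectors $a(\pi)$ with $\pi\in\mathcal X_j$ then span at most $2P_j$ dimensions. By Proposition 1, phase $j+1$ has at most $CLP_jd^2/x_j^2$ charged rounds. By (6.6), the third term costs at most
$$C\alpha x_j\cdot\frac{Ld^2}{x_j^2}\cdot\frac{Ldx_j}\epsilon\le\frac{CL^{5/2}d^{7/2}}\epsilon$$
in that phase. After phase $J$ it costs at most $8\alpha x_JT\le8\alpha$. Altogether,
$$\sqrt D\,\mathcal{BR}\le CL^{7/2}\big(T\epsilon^2d^{3/2}+d^{7/2}/\epsilon\big)=2CL^{7/2}d^{17/6}T^{1/3}.\qquad∎$$

Using BOPS-L in its range and BOPS-T otherwise gives $\mathcal{BR}=\mathcal O^*(\min\{\sqrt d\,T,\ d^{11/6}T^{1/3},\ d^3\})$ for all $T$.

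## 7 Matching Lower Bounds

**Theorem 3.** *There are $c>0$ and $d_0$ such that the following hold for all $d\ge d_0$ and $T\ge1$.*

1. *For some $\mathcal X\subseteq\mathcal S_d$, every policy has $\mathcal{BR}\ge c\min\{\sqrt d\,T,\ d^{11/6}T^{1/3},\ d^3/\sqrt{\ln d}\}$.*
2. *For some $\mathcal X\subseteq\mathcal S_d$, BOPS-T has $\mathcal{BR}\ge c\min\{\sqrt d\,T,\ d^{3/2}\sqrt T,\ d^3/\sqrt{\ln d}\}$.*

**Proof.** Regret is nondecreasing in $T$, so we may assume $T\le d^4$. The feasible set will consist of exponentially many *valleys*, each with exponentially many *variants*. Finding a good valley requires visiting many of them. Each visit is expensive until the policy has learned a good variant of that valley.

### 7.1 Hard Instances

Put $\eta=c_0^2/80$. We choose absolute constants in this order: a small $\kappa$, a much smaller $\kappa_1$, and a large integer $C_0$. For an integer $M$ with $C_0\le M\le d/(16C_0\ln d)$, set
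$$k=\lfloor d/(8M)\rfloor\ge C_0\ln d,\qquad n=Mk\in[d/16,d/8],\qquad V=nk.$$

**Blocks.** A block consists of $2n$ couples $p$, each containing two objects $p^+$ and $p^-$. We call $n$ of the couples rows and the others columns. Fix an order of the couples with the rows first. Each column $j$ has a fixed group $G(j)\in[M]$, with $k$ columns in each group.

A *state* $(g,\xi)$ gives each row $i$ a group $g(i)$, with at most $2k$ rows per group, and gives each couple a sign $\xi_p$. It orders the block as follows. The groups appear in order. Within a group, the objects $p^{\xi_p}$ come first and the objects $p^{-\xi_p}$ follow, both in the fixed order of couples.

Extend $w$ antisymmetrically. For couples $p$ before $q$, the variables
$$Z^{rr'}_{pq}=\tfrac12\sum_{\nu,\nu'=\pm1}\nu^r(\nu')^{r'}w_{p^\nu q^{\nu'}},\qquad r,r'\in\{0,1\},$$
are independent standard normals. If $p$ and $q$ lie in different groups, their four pairs contribute $\pm2Z^{00}_{pq}$ to $F$. If they share a group, $p^\nu$ follows $q^{\nu'}$ exactly when $\nu=-\xi_p$ and $\nu'=\xi_q$. The contribution is then
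$$-Z^{00}_{pq}-\xi_pZ^{10}_{pq}+\xi_qZ^{01}_{pq}-\xi_p\xi_qZ^{11}_{pq}.$$
The pair inside couple $p$ contributes $-\xi_pw_{p^+p^-}$. The whole block therefore contributes
$$A(g)+H(g,\xi)+\langle\theta,h(g,\xi)\rangle,\qquad h_{ij}=\xi_i\xi_j1\{g(i)=G(j)\}.$$
Here $i$ ranges over rows, $j$ ranges over columns, and $\theta_{ij}=-Z^{11}_{ij}$. The process $A$ collects the $Z^{00}$ terms, and $H$ collects all remaining terms. The three centered Gaussian processes are independent, with $\operatorname{Var}A\le8n^2$, $\operatorname{Var}H\le11V$ and $\|h\|^2=V$.

**The feasible set.** Place two blocks one after the other, followed by any unused objects in a fixed order. There are $\lceil e^{\kappa_1n}\rceil$ valleys $v$, each with $\lceil e^{\kappa n}\rceil$ variants $u$. Valley $v$ specifies a state $(g_v,\xi_v)$ of the first block and an assignment $g'_v$ for the second. Variant $u$ supplies the signs $\xi'_{vu}$ of the second block. Up to a term common to all these permutations,
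$$F(v,u)=A_v+H_v+X_v+H'_{vu}+X'_{vu},\qquad X_v=\langle\theta,h_v\rangle,\quad X'_{vu}=\langle\theta',h'_{vu}\rangle.$$
Primes refer to the second block, and $A_v$ is the sum of the two $A$ terms. The $n$ pairs $(i,g'_v(i))$ are called the *cells* of $v$.

**Proposition 3.** *The states can be chosen so that the following hold.*

*(a) For $v\ne\bar v$, we have $\operatorname{Var}(A_v-A_{\bar v})\ge n^2/8$ and $\operatorname{Var}(X_v-X_{\bar v})\ge V$. For $u\ne\bar u$, both $H'_{vu}-H'_{v\bar u}$ and $X'_{vu}-X'_{v\bar u}$ have variance at least $V$.*

*(b) For every matrix $0\preceq B\preceq I_{n^2}$, all but at most $n^5$ of the vectors $h=h'_{vu}$ satisfy*
$$h^\top Bh\le4\sum_{e\in\operatorname{supp}h}B_{ee}+\eta V,$$
*and all but at most $n^5$ of the vectors $h=h_v$ satisfy $h^\top Bh\le8\operatorname{tr}(B)/M+\eta V$.*

*(c) With $m=\lfloor\eta M/4\rfloor\ge1$, any $m$ distinct valleys have at least $(1-\eta/2)mn$ distinct cells.*

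*Proof.* Choose all signs and all admissible assignments independently and uniformly. An unrestricted uniform assignment is admissible with probability at least $1-Me^{-k/3}\ge1/2$. We may therefore compute with unrestricted assignments, losing a factor $2$ for each one involved.

(a) The row–column $Z^{00}$ terms give $\operatorname{Var}(A_v-A_{\bar v})\ge k\sum_i|g_v(i)-g_{\bar v}(i)|$. Each row with $g_v(i)\ne g_{\bar v}(i)$ adds $2k$ to $\|h_v-h_{\bar v}\|^2$. Through the $Z^{10}$ terms, each row whose sign differs between $u$ and $\bar u$ adds $4k$ to $\operatorname{Var}(H'_{vu}-H'_{v\bar u})$. Given $g'_v$ and the column signs, $\langle h'_{vu},h'_{v\bar u}\rangle$ is a sum of $n$ independent symmetric terms bounded by $k$. By Hoeffding's inequality, each required bound fails with probability at most $4e^{-cn}$. A union bound applies for small $\kappa$.

(b) Let $\xi$ be a uniform sign vector, $\gamma$ a standard Gaussian vector, and $0\preceq S\preceq I/4$. The usual Gaussian linearization gives
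$$\mathbb Ee^{\xi^\top S\xi}=\mathbb Ee^{\sqrt2\,\gamma^\top S^{1/2}\xi}\le\mathbb Ee^{\gamma^\top S\gamma}\le e^{2\operatorname{tr}S}.\tag{7.1}$$
Fix $B$ and $g$, and put $b=\sum_{e\in\operatorname{supp}h}B_{ee}$. As a quadratic form in the row signs, $h^\top Bh$ has norm at most $k$. Its trace is a positive semidefinite form in the column signs, with norm at most $2k$ and trace $b$. Two applications of (7.1) give
$$\mathbb E\big[e^{h^\top Bh/(16k)}\mid g\big]\le e^{b/(4k)}.$$
For unrestricted $g$, the variable $b/(4k)$ is a sum of independent terms in $[0,1/4]$, and $\mathbb Eb=\operatorname{tr}(B)/M$. So for admissible $g$ we have $\mathbb Ee^{b/(4k)}\le2e^{\operatorname{tr}(B)/(2kM)}$.

By Markov's inequality, each inequality in (b), with $\eta/2$ in place of $\eta$, fails with probability at most $2e^{-\eta n/32}$. Within each of the two families these failures are independent, given the assignments $g'_v$. For small $\kappa$, a family therefore has $n^5$ failures with probability at most $e^{-n^5}$.

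Take a union bound over an $(\eta/20)$-net of $\{0\preceq B\preceq I\}$ in operator norm, of size at most $(C/\eta)^{n^4}$. Passing to the nearest net point changes the two sides by at most $9\eta V/20$ in total.

(c) Expose the $mn$ cells of $m$ given valleys one at a time. Each repeats an earlier cell with conditional probability at most $m/M\le\eta/4$. So more than $\eta mn/2$ repeats occur with probability at most $2^me^{-\eta^2mn/8}$. A union bound over the choices of valleys finishes the proof. ∎

Fix such states. By (a), the permutations $(v,u)$ are distinct. They form $\mathcal X$.

### 7.2 The Cost of an Unlearned Component

Write $\operatorname{osc}R=\max R-\min R$.

**Proposition 4.** *On a finite index set, let $R$ be deterministic and let $A$ and $X$ be independent centered Gaussian processes. Suppose $\operatorname{Var}A_i\le U$, $\operatorname{Var}X_i\le V\le U$, and $\operatorname{Var}(X_i-X_j)\ge V$ for $i\ne j$. Let $Y_i$ be any random variables with $\mathbb P(Y_i>y\mid A)\le e^{-y^2/(10\eta V)}$ for $y>0$. Then for $\lambda\ge1$, with probability at least $1-Ce^{-\lambda}$,*
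$$\max(R+A+X)-\max(R+A+Y)\ge c\,\frac VU\,(\max A-\operatorname{osc}R)-C\sqrt{V\lambda}.$$

*Proof.* Write $\lesssim$ for an inequality that holds up to an additive $C\sqrt{V\lambda}$, outside an event of probability $Ce^{-\lambda}$. Put $K=R+A$, and let $r(i)$ be the rank of $K_i$ in decreasing order. Define the convex nondecreasing function
$$\Phi(b)=\max_i\big[K_i+b\sqrt{V\ln r(i)}\big].$$
Let $i$ attain $\Phi(c_0)$, and apply (G2) and (G1) to $X$ on the $r(i)$ highest-ranked indices. This gives $\Phi(c_0)\lesssim\max(K+X)$.

Next let $0<b\le1$. Suppose variables $Y^\circ_i$ have tails at most $e^{-2y^2/(b^2V)}$ given $A$. A union bound at the levels $b\sqrt{V(\ln r(i)+\lambda)}$ gives
$$\max(K+Y^\circ)\lesssim\Phi(b).\tag{7.2}$$
This applies to $Y$ with $b=c_0/2$. By convexity,
$$\tfrac12\big(\Phi(c_0)-\Phi(0)\big)\le\Phi(c_0)-\Phi(c_0/2)\lesssim\max(K+X)-\max(K+Y).\tag{7.3}$$

Let $\rho=c_0^2V/(32U)$, and let $A^\circ$ be an independent copy of $A$. Put
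$$Y^\circ=\frac{\sqrt{2\rho-\rho^2}}{1-\rho}A^\circ,\qquad\tilde A=(1-\rho)(A+Y^\circ).$$
For independent copies $A^0,A^1,A^2$ of $A$, the pair $(A,\tilde A)$ has the law of $(\sqrt{1-\rho}\,A^0+\sqrt\rho\,A^l)_{l=1,2}$. Applying (G1) given $A^0$ yields $\Phi(0)\lesssim\max(R+\tilde A)$.

On the other hand, $R+\tilde A=\rho R+(1-\rho)(K+Y^\circ)$ and $\operatorname{Var}Y^\circ_i\le c_0^2V/4$. So (7.2) gives $\Phi(0)\lesssim\rho\max R+(1-\rho)\Phi(c_0)$. Rearranging,
$$\rho(\max A-\operatorname{osc}R)\le\rho(\Phi(0)-\max R)\lesssim\Phi(c_0)-\Phi(0).$$
Combine this with (7.3). ∎

### 7.3 Bounding the Regret

**Extra information.** Reveal to the policy every Gaussian component other than $\theta$ and $\theta'$. Let an evaluation of $(v,u)$ return $X_v$ and $X'_{vu}$ separately, each with independent $N(0,s^2/2)$ noise. Any policy for the original problem can be run in this model.

Before round $t$, the posteriors of $\theta$ and $\theta'$ are independent Gaussians with covariances $I-B_t$ and $I-B'_t$. Here
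$$B_t=I-(I+\Lambda_t)^{-1}\preceq\Lambda_t,\qquad\Lambda_t=2s^{-2}\sum_{r<t}h_{v_r}h_{v_r}^\top,$$
and $B'_t$ is defined likewise. We call $h_v^\top B_th_v$ the *learned variance* of $X_v$, and use the same term for $X'_{vu}$.

The *load* of a cell at round $t$ is $2s^{-2}$ times the number of earlier rounds whose valley contains it, capped at $1$. Thus the diagonal entry of $B'_t$ at $(i,j)$ is at most the load of $(i,G(j))$. With $m$ from Proposition 3(c), we make three definitions.

- A valley is *familiar* if the loads of its cells sum to more than $\eta n$.
- A round is *costly* if its valley is not yet familiar.
- A round is *early* if at most $t_0=\eta ms^2/4$ costly rounds precede it. Note that $t_0\ge cMd^2$.

**Step 1: Little is learned in early rounds.** At an early round, fewer than $m$ valleys are familiar. To see this, suppose otherwise. List the first $m$ valleys to become familiar, in order, and add up their loads, each at the time that valley became familiar. The total exceeds $\eta mn$.

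By Proposition 3(c), cells shared with a valley earlier in the list contribute at most $\eta mn/2$. The other cells are distinct, and each had been visited only in costly rounds. They contribute at most $2s^{-2}nt_0=\eta mn/2$. This is a contradiction.

It follows that, for early $t$, the rounds that are not costly add a matrix of rank less than $m$ to $\Lambda_t$. They therefore add at most $m$ to $\operatorname{tr}B_t$. Hence
$$\operatorname{tr}B_t\le m+2s^{-2}t_0V\le mV.$$
By Proposition 3(b), at most $n^5$ of the $X_v$ have learned variance above $5\eta V$ at an early round. The same holds for the $X'_{vu}$ with $v$ unfamiliar, because for these $\sum_{e\in\operatorname{supp}h'_{vu}}(B'_t)_{ee}\le\eta V$.

**Step 2: The hidden values that are found are small.** Let $Y_v$ be the largest posterior mean of $X_v$ over the rounds $t\le T$ at which its learned variance is at most $5\eta V$. Define $Y'_{vu}$ likewise.

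Let $\mu_t$ and $q_t$ be the posterior mean and learned variance of $X_v$. For every $\beta$, the process $e^{\beta\mu_t-\beta^2q_t/2}$ is a martingale of mean one, even given all components other than $\theta$. Under this conditioning, the maximal inequality gives
$$\mathbb P(Y_v>y)\le e^{-y^2/(10\eta V)}.$$
The same bound holds for $Y'_{vu}$, given all components other than $\theta'$.

In each early round $r$, after its permutation is chosen but before the observation, list these variables:

- the two variables being evaluated, and $X_v$ for every familiar $v$;
- if round $r+1$ is early, each $X_v$ whose learned variance passes $5\eta V$ in round $r$, and each such $X'_{vu}$ with $v$ unfamiliar at round $r+1$.

The list is determined before the observation. By Step 1, it has at most $3n^5$ entries. Each entry differs from its current posterior mean by a conditionally centered Gaussian of variance at most $V$. Since $T\le d^4$, with probability at least $0.99$ all these differences, over all rounds, are at most $C\sqrt{V\ln d}$. On this event, at every early round $t$,
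$$X_v\le Y_v+C\sqrt{V\ln d}\quad\text{if $v=v_t$ or $v$ is familiar,}\tag{7.4}$$
$$X'_{v_tu_t}\le Y'_{v_tu_t}+C\sqrt{V\ln d}\quad\text{if round $t$ is costly.}\tag{7.5}$$
Indeed, if the learned variance is still at most $5\eta V$, use the list of round $t$. Otherwise use the list of the round in which it passed that level.

**Step 3: Early costly rounds miss the best variant.** For each $v$, apply Proposition 4 to $H'_{v\cdot}$, $X'_{v\cdot}$ and $Y'_{v\cdot}$, with $R=0$, $U=11V$ and $\lambda=2\kappa_1n$. By Proposition 3(a), (G2) and (G1),
$$\max_uH'_{vu}\ge c_0\sqrt{\kappa nV}-C\sqrt{V\lambda}$$
outside an event of probability $2e^{-\lambda}$. Take $\kappa_1/\kappa$ small and apply a union bound over valleys. With probability at least $0.99$, every $v$ satisfies
$$\max_u(H'_{vu}+X'_{vu})-\max_u(H'_{vu}+Y'_{vu})\ge c\sqrt{nV}.$$
By (7.5), each early costly round then loses at least $c\sqrt{nV}=cn^{3/2}/\sqrt M$ in $F$, after decreasing $c$.

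**Step 4: All early rounds miss the best valley.** Put $R_v=H_v+\max_u(H'_{vu}+X'_{vu})$, which is independent of $A$ and $X$. By (G1), (G2) and Proposition 3(a), with probability at least $0.99$,
$$\max A\ge cn^{3/2},\qquad\operatorname{osc}R\le Cn^{3/2}/\sqrt M.$$
These constants do not depend on $C_0$. Apply Proposition 4 given $R$, with $U=16n^2$ and $\lambda$ a large constant. For large $C_0$, with probability at least $0.98$,
$$\max(R+A+X)-\max(R+A+Y)\ge cn^{3/2}/M=c\sqrt{Vk}.$$
Since $k\ge C_0\ln d$, this dominates the error in (7.4). So every valley that is evaluated or familiar at an early round is suboptimal by at least $cn^{3/2}/M$, whichever variant is used.

**Step 5: Choosing $M$.** The conclusions of Steps 3 and 4 hold together with probability at least $0.9$.

For any policy, either all $T$ rounds are early, or more than $t_0$ rounds are both early and costly. Dividing the corresponding losses by $\sqrt D$ gives
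$$\mathcal{BR}\ge c\sqrt d\,\min\{T/M,\ d^2\sqrt M\}.$$
The permitted value of $M$ nearest to $(T/d^2)^{2/3}$ gives part 1.

For BOPS-T, consider a round $t\le\min\{T,t_0+1\}$, which is necessarily early. The set of familiar valleys depends only on past evaluations. Given the history that BOPS-T actually uses, $\pi_t$ and $\pi^*$ have the same law. By Step 4,
$$\mathbb P(v_t\text{ is familiar})=\mathbb P(\text{the optimal valley is familiar at round }t)\le0.1.$$
So with probability at least $0.8$, round $t$ is costly and Step 3 applies. Hence
$$\mathcal{BR}\ge c\min\{T,Md^2\}\sqrt{d/M}.$$
The permitted value of $M$ nearest to $T/d^2$ gives part 2. ∎

## 8 Conclusions

Under the Kendall prior, the optimal Bayesian regret in the worst case over feasible sets is $\min\{\sqrt d\,T,\ d^{11/6}T^{1/3},\ d^3\}$, up to logarithmic factors. Thompson sampling attains the first and last terms, and localization attains the middle one. Two questions remain open: whether the unconstrained group $\mathcal S_d$ permits smaller exponents, and whether localization can be approximated efficiently.
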